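# A Cube-Root Law for the Sample Complexity of Deep Sparse Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the deep sparse coding model, a code passes through a cascade of column-sparse matrices, and the learner must recover the matrices from the output. Existing estimates of the data required assign no price to depth itself. We show that depth has a price as soon as there is noise, and we determine it. Consider $L$ random layers of width $r$, with polylogarithmically many nonzero entries per column. The logarithm of the number of examples needed to learn the $h$ layers nearest the data is $1+(h^2L/r)^{1/3}$, up to polylogarithmic factors, provided $L/h$ is somewhat smaller than $r$. The whole network can therefore be learned from polynomially many examples up to depth about $r^{1/3}$, and beyond that depth the cost grows exponentially. The lower bound holds for every estimator, even one that sees the codes and seeks only a small fraction of the connections. The upper bound is attained by an algorithm that needs no initialization and runs in time polynomial in the size of the data and the network.

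## I. Introduction

Cascades of sparse coding models give a signal-processing account of deep networks: the forward pass of a ReLU network can be read as an algorithm that infers the hidden codes [2]. Ba [1] used this connection to ask how much data is needed to learn a deep network, and why deep networks need more than shallow ones.

In the model of [1], the observations are a product of column-sparse dictionaries applied to sparse codes. Building on [3], Ba proves that the dictionaries can be recovered from noiseless data, given accurate initial estimates and conditions under which the widths or the sparsity levels grow rapidly across layers. He also proposes a coupon-collection estimate of the data needed to learn the network down to a given layer. At constant width $r$, this estimate never exceeds the order $r\log r$, whatever the depth. For noisy data, minimax bounds are available for a single dictionary [4].

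Some algorithms need no initialization. Arora et al. [5] learn random threshold networks that are shallow enough for the hidden layers to remain sparse. Zheng et al. [7] treat known butterfly supports. Closest to our setting, Neyshabur and Panigrahy [6] consider a product of random $r\times r$ sign matrices with $s$ nonzero entries per column. They recover the outermost factor up to depth $\tilde O(\sqrt r/s)$, and the others by repeated inversion, provided that no factor is ill-conditioned. Each inversion amplifies errors. Indeed, long random products are known to be badly conditioned [8], [9]. The effect of depth on recovering the *input* of a random network is studied in [10]. To our knowledge, its effect on the sample complexity of recovering the *weights* has not been determined.

Our main contributions are the following.

**A lower bound that is exponential in depth.** We prove that learning the $h$ layers nearest the data takes $\exp(\Omega((h^2L/r)^{1/3}))$ noisy examples, up to a polynomial factor (Theorem 1).

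**An algorithm that matches it.** We give an algorithm that recovers these layers exactly, with the same exponent up to a factor $O(s^2)$ (Theorem 2). It never inverts a layer.

**Control of subspaces at any depth.** We show that a subspace pushed through sparse random layers stays delocalized. We also show that the relative position of two such subspaces, of dimension only about $r^{2/3}$, reveals an entire layer (Section IV).

Section II fixes notation, Section III states the results, and Section V discusses them. The longer proofs are in the appendix.

## II. Notation

We write $[r]=\{1,\dots,r\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a symmetric matrix $B$, $\lambda_k(B)$ is its $k$th largest eigenvalue and $B_+$ its positive part. A *frame* is a matrix with orthonormal columns. Logarithms are natural, $\mathcal I$ denotes mutual information, and $\lesssim$ hides an absolute constant.

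We use a variant of the stochastic domination of [12]. An event holds *with overwhelming probability* (w.o.p.) if there are $c_1,c_2>0$ such that it fails with probability at most $\exp(-s^{c_1})$ whenever $r\ge c_2$ and $s\ge(\log r)^{c_2}$. We write $F\prec\tau$, or $F=O_\prec(\tau)$, if $|F|\le s^\epsilon\tau$ w.o.p. for every fixed $\epsilon>0$. The constants may depend on $\epsilon$, but are uniform in all other parameters and indices.

## III. The Sample Complexity of the Deep Sparse Model

### A. Deep sparse generative model

A *random layer* is an $r\times r$ matrix with independent columns. Each column has a uniformly random support of size $s$, on which its entries are independent and uniform in $\{\pm s^{-1/2}\}$. This is the square case of the ensemble used for the sparse dictionary in the simulations of [1]. We observe the $r\times n$ matrix

$$Y=A^{(L)}\cdots A^{(1)}X+\sigma\Xi. \tag{1}$$

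The matrices on the right are independent. Throughout, $c_0$ is a sufficiently large absolute constant and $r\ge c_0$.

- **(A1) Layers:** Each $A^{(\ell)}$ is a random layer, and $(\log r)^{c_0}\le s\le r^{1/10}$.
- **(A2) Codes:** The columns of $X$ are i.i.d., with $\mathbb E[xx^T]=\kappa I$ for some $\kappa\ge1/r$, and $\|x\|\le r$.
- **(A3) Noise:** The entries of $\Xi$ are i.i.d. $\mathcal N(0,1)$, and $\sigma$ is known.
- **(A4) Depth:** The number $h$ of layers to be learned satisfies $1\le h\le L\le hr/s^{10}$. Moreover, $L\le r^{\log r}$.

Assumption A2 covers codes of any sparsity level with uniformly random supports and independent, bounded, centered, unit-variance coefficients. The first part of A4 is automatic when $h=L$. The intermediate representations need not be sparse.

The target is $\Theta=(A^{(L-h+1)},\dots,A^{(L)})$. An estimate *recovers* $\Theta$ if

$$\hat A^{(\ell)}=\Pi_{\ell+1}^TA^{(\ell)}\Pi_\ell,\qquad L-h<\ell\le L, \tag{2}$$

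for signed permutation matrices $\Pi_\ell$, with $\Pi_{L+1}=I$.

We also use a weaker notion. Suppose the estimate has at most $s$ nonzero entries per column. Count the positions at which both sides of (2) are nonzero, sum over $\ell$, divide by $hrs$, and maximize over the $\Pi_\ell$. We call the result the *overlap*.

Both of our bounds are governed by

$$\Lambda=(h^2L/r)^{1/3}.$$

### B. Lower bound on sample complexity

Let us first give the intuition. With $n$ examples, we know the product to about $b=\log n$ digits. At this precision, a product of $j$ layers transmits only about $rb/j$ directions. The bulk of $\Theta$ is therefore seen through a window with about $rb/h$ rows and $rb/L$ columns. Such a window carries about $r^2b^3/(hL)$ digits, while $\Theta$ has more than $hr$. This forces $b^3\gtrsim h^2L/r$.

**Theorem 1 (The price of depth).** *Assume A1–A4 and $\sigma>0$. Let*

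$$b=\log(e+nr^3/\sigma^2),\qquad \theta=\frac{b}{(s\log r)^{1/3}\Lambda}.$$

*Then $\mathcal I(\Theta;X,Y)\le17\,\theta\,hrs\log r$. For every $\delta\ge3/\log r$, any estimator based on $(X,Y)$ attains overlap at least $\delta$ with probability at most $36\theta/\delta$.*

**Remark 1:** For $h=L$, the information bound equals $17\,b\,r^{4/3}(s\log r)^{2/3}$, which does not depend on $L$. Polynomially many examples thus reveal only about $r^{4/3}$ digits of the network, although the product has $r^2$ entries.

**Remark 2:** The proof uses only that $X$ is independent of the rest and that $\|X\|^2\le nr^2$. It therefore covers $X=I$, the setting of [6]. At depth $r^{1/3+\epsilon}$, no algorithm for that problem can recover all the factors under Gaussian perturbations of inverse-polynomial size.

### C. Learning the model by backward factorization

Our algorithm works inside the window just described. Set

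$$p=\big\lceil s^{-1}(rh/L)^{2/3}\big\rceil,\qquad m=\big\lceil2s^2(r^2L/h)^{1/3}\big\rceil,$$

$$\mu=m/r,\qquad\nu=p/r,\qquad\rho=p/m.$$

We push an $m$-dimensional subspace backward through the layers already learned. We re-orthonormalize at each step, as in the classical method for computing Lyapunov exponents [11]. The data supply the projection, onto this subspace, of a $p$-dimensional subspace that has been pushed forward through the unknown layers. From this projection we read off the Gram matrix of the next layer.

> **Algorithm 1: Backward factorization with a moving window**
>
> **Input:** $Y,\sigma,s,h,L$.
>
> 1. Draw a standard Gaussian $r\times p$ matrix $G$, a uniformly random $r\times m$ frame $W$, and an auxiliary random layer $\hat A^{(L+1)}$.
> 2. Set $\hat\Psi=(YY^T/n-\sigma^2I)_+^{1/2}$ and $T=W^T\hat A^{(L+1)}\hat\Psi G$.
> 3. For $\ell=L,L-1,\dots,L-h+1$:
>    - Let $\Omega=W^T\hat A^{(\ell+1)}$, and let $R$ be the orthogonal projector onto the range of $T$.
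>    - Set $\Gamma=(\mu\nu)^{-1}\,\Omega^T\big(R-(\rho+2\nu)I\big)\Omega$.
>    - Round $s\Gamma$ entrywise to an integer matrix $B$, and set $\hat A^{(\ell)}=\mathrm{Decode}(B)$.
>    - With $N=(\Omega\Omega^T)^{1/2}$, update $W\leftarrow\Omega^TN^{-1}$ and $T\leftarrow N^{-1}T$.
>
> **Output:** $\hat A^{(L-h+1)},\dots,\hat A^{(L)}$.

Rounding a Gram matrix and recovering supports from common neighbors are ideas from [5], [6]. We use the following version.

> **Algorithm 2: Decode($B$)**
>
> 1. Call distinct $i,j\in[r]$ neighbors if $B_{ij}\ne0$.
> 2. Each pair of neighbors *proposes* the set of those $k$ that have at least $s/2$ neighbors among the common neighbors of the pair.
> 3. Keep each set $S$ of size $s$ that is proposed by more than half of the pairs inside it.
> 4. For each kept $S$, fix $i\in S$ and output a column supported on $S$. Its $i$th entry is $s^{-1/2}$. Its $j$th entry is $s^{-1/2}$ times the majority value of $B_{ik}B_{kj}$ over $k\in S\setminus\{i,j\}$.

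Algorithm 1 uses $O(nr^2+hr^4)$ arithmetic operations and $O(h)$ symmetric eigendecompositions of size at most $r$.

**Theorem 2 (Exact recovery by Algorithm 1).** *Assume A1–A4. If*

$$n\ge r^{26}\Big(1+(\sigma^2+\sigma^4)\,e^{40s^2\Lambda}\Big),$$

*then Algorithm 1 recovers $\Theta$ from $Y$ with probability at least $1-5/r$.*

Taking $\delta=1$ in Theorem 1 gives the other half of the following statement.

**Corollary 3 (Cube-root law).** *Assume A1–A4 and $1/r\le\sigma\le r$. Let $n^*$ be the least number of examples from which some estimator recovers $\Theta$ with probability at least $1/2$. Then*

$$\tfrac1{72}(s\log r)^{1/3}\Lambda-6\log r\ \le\ \log n^*\ \le\ 40s^2\Lambda+31\log r.$$

For polylogarithmic $s$, the corollary yields three prescriptions, each up to polylogarithmic factors.

1. To learn all layers from polynomially many examples, it is necessary and sufficient that the width be at least the cube of the depth.
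2. Beyond that depth, $\log n^*$ grows like $L/r^{1/3}$.
3. For $L\le r/s^{10}$, polynomially many examples reveal the $\min(L,\sqrt{r/L})$ layers nearest the data. This number peaks at $L=r^{1/3}$ and then *decreases*: adding deep layers hides shallow ones.

**Some limitations of Theorems 1 and 2:** The two exponents differ by a power of $s$, and we have not optimized the factor $r^{26}$. The widths are equal, and exact recovery uses the discreteness of the weights. We also take the last layer to be sparse, whereas [1] allows it to be dense. At constant width, an unknown dense layer could absorb all the others.

## IV. Concentration of Subspaces Propagated Through Column-Sparse Random Matrices

### A. Decay of the singular values of a product

The lower bound rests on the following estimate. It is a one-sided, non-asymptotic analogue of the Lyapunov spectrum of Gaussian products [8], [9].

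**Lemma 4.** *If $P$ is a product of $j$ independent random layers, then $\mathbb E\lambda_k(P^TP)\le r\,e^{-j(k-1)/(2r)}$.*

*Proof.* Let $A$ be a random layer. The entries of $(\wedge^kA)^T(\wedge^kA)$ are $\det(A_J^TA_{J'})$, where $J,J'$ are sets of $k$ columns. If $J\ne J'$, flipping the sign of a column shows that the mean is zero.

The columns are independent with covariance $I/r$, so each $k\times k$ minor has second moment $k!\,r^{-k}$. By Cauchy–Binet, the diagonal entries have mean $\binom rk k!\,r^{-k}\le e^{-k(k-1)/(2r)}$. Taking expectations one layer at a time gives

$$\mathbb E\lambda_k(P^TP)^k\le\mathbb E\|\wedge^kP\|_F^2\le r^ke^{-jk(k-1)/(2r)}.$$

Jensen's inequality completes the proof. ∎

### B. Flat and spread frames

By A4, the quantity rounded in the definition of $p$ is at least $1$. Rounding thus increases it by a factor of at most $2$. Also $m\le3s^2(r^2L/h)^{1/3}$. Hence

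$$s^3p\le m\le r/s,\qquad m^2p\ge s^3r^2,\qquad2\nu L+3\mu h\le10s^2\Lambda. \tag{3}$$

The first two conditions give $p\ge s^5$ and $m\ge s^2r^{2/3}$, as well as

$$\rho\le s^{-3},\quad\mu\le s^{-1},\quad\nu\le s^{-4},\quad\frac\rho m\le\frac{\nu^2}{s^3},\quad\frac1m\le\frac\nu{s^4},\quad\frac r{m^2}\le\frac1{s^4}. \tag{4}$$

**Definition 5.** *An $r\times p$ frame $V$ is flat if $C=\nu^{-1}VV^T$ satisfies $|C_{ij}-I_{ij}|\le s^{-1/4}$ for all $i,j$. An $r\times m$ frame $W$ is spread if every column of $K=\mu^{-1}WW^T$ has $\ell_4$ norm at most $2$.*

Each layer restores these properties with room to spare, so they do not degrade with depth. The bounds on $\|\Delta\|$ below are sparse subspace embedding estimates in the spirit of [14].

**Lemma 6 (Forward step).** *Let $V$ be flat, $A$ a random layer, and $\Delta=V^TA^TAV-I$. Then $\mathbb E\Delta=0$, $\mathbb E\Delta^2\preceq2\nu I$ and $\|\Delta\|\prec\sqrt\nu$. The frame $V'=AV(I+\Delta)^{-1/2}$ is flat w.o.p. For $i\neq j$,*

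$$\nu^{-1}(V'V'^T)_{ij}=(AA^T)_{ij}+O_\prec(s^{-5/4}),\qquad(AA^T)_{ij}\prec s^{-1}.$$

**Lemma 7 (Backward step).** *Let $W$ be spread and $A$ a random layer with columns $a_k$. Put $w_k=\mu^{-1/2}W^Ta_k$, and let $\mathbb E_k$ denote expectation over $w_k$. For distinct $i,j,k$,*

$$\|w_i\|^2-1\prec s^{-1/2},\qquad w_i^Tw_j\prec s^{-1},\qquad\mathbb E_k\big[(w_k^Tw_i)^2(w_k^Tw_j)^2\big]\prec\frac1{rs^3}. \tag{5}$$

*The matrix $\Delta=W^TAA^TW-I$ satisfies $\mathbb E\Delta=0$, $\mathbb E\Delta^2\preceq3\mu I$ and $\|\Delta\|\prec\sqrt\mu$. The frame $W'=A^TW(I+\Delta)^{-1/2}$ is spread w.o.p.*

### C. Reading a layer through the window

The main technical result is that the range of an $m\times p$ sketch of $V$ determines the entries of $\nu^{-1}VV^T$ to accuracy better than $1/s$.

**Theorem 8.** *Let $V$ be flat, $W$ spread, and $A$ a random layer. Define $C$ and $w_k$ as above. Let $Z=\mu^{-1/2}W^TAV$, and let $R$ be the projector onto its range. Then $\|Z^TZ-I\|\prec s^{-3/2}$ and, for $i\ne j$,*

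$$\nu^{-1}w_i^T\big(R-(\rho+2\nu)I\big)w_j=C_{ij}\big(1+O_\prec(s^{-1/2})\big)+O_\prec(s^{-5/4}).$$

The signal in $w_i^TRw_j$ has size $p/(rs)$, and its fluctuation includes a term of size $\sqrt p/m$. The requirement $m^2p\gg r^2$ is how the cube root enters the upper bound.

**Lemma 9.** *W.o.p., a random layer $A$ has the following property. For every signed permutation $\Pi$, if $B$ agrees with $s\Pi^TAA^T\Pi$ off the diagonal, then $\mathrm{Decode}(B)$ equals $\Pi^TA$ up to a signed permutation of its columns.*

## V. Discussion

Coupon collection says that every hidden unit must be used before it can be learned [1]. Our results identify a second obstacle, which dominates at large depth: the layers on either side of a unit attenuate almost all the directions in which it could be observed.

This obstacle comes from noise, since the exponential term in Theorem 2 vanishes when $\sigma=0$. It also concerns the hidden representations only. When the codes are given, least squares estimates the product from polynomially many examples at any depth. By Theorem 1, a model can then fit the input-output map to inverse-polynomial accuracy while almost all of the true connections remain unknowable.

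We leave open the exact dependence on $s$, a matching algorithm for continuously distributed weights, and the law for unequal widths.

## VI. Appendix

### A. Proof of Theorem 1

Write $\Lambda'=(s\log r)^{1/3}\Lambda$, so that $\theta=b/\Lambda'$. By A4,

$$(h/\Lambda')^3=\frac{hr}{Ls\log r}\ge1,\qquad(r\Lambda'/L)^3=(rh/L)^2s\log r\ge1. \tag{6}$$

In particular, $\theta h\ge1$.

**Information.** A layer has entropy $r\log\big(2^s\binom rs\big)\le rs\log r$, so we may assume $\theta\le1/17$. Let $j_1=\lceil\theta h\rceil$ and $j_2=\lceil\theta L\rceil$. Then $j_1+j_2<L$.

Write the product as $PBQ$, where $P$ is the product of the $j_1$ layers nearest the data and $Q$ is the product of the $j_2$ deepest layers. Let $\mathcal O$ be the collection of these $j_1+j_2$ layers. Since $j_2-(L-h)\le j_1$, at most $2j_1\le4\theta h$ of them belong to $\Theta$. Therefore

$$\mathcal I(\Theta;X,Y)\le4\theta hrs\log r+\mathcal I(B;Y\mid\mathcal O,X).$$

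The law of $B$ is invariant under signed permutations of its rows and of its columns, and $\mathbb E\|B\|_F^2=r$. Its entries are thus centered and uncorrelated, with variance $1/r$. Given $(\mathcal O,X)$, the signal $PBQX$ has covariance $r^{-1}(X^TQ^TQX)\otimes(PP^T)$. The Gaussian maximizes entropy for a given covariance, and $\|X\|^2\le nr^2$, so

$$\mathcal I(B;Y\mid\mathcal O,X)\le\frac12\sum_{k,l=1}^r\mathbb E\log\Big(1+\frac{nr}{\sigma^2}\lambda_k(P^TP)\lambda_l(Q^TQ)\Big).$$

By independence, Jensen's inequality and Lemma 4, this is at most

$$\frac12\sum_{k,l\ge0}\log\big(1+e^{\,b-(kj_1+lj_2)/(2r)}\big)\le\frac{eb}2\Big(1+\frac{2rb}{j_1}\Big)\Big(1+\frac{2rb}{j_2}\Big).$$

Here we used $\log(1+y)\le by^{1/b}$, valid for $b\geq1$, and $(1-e^{-x})^{-1}\le1+1/x$. By (6), the right side is at most

$$\frac{9e}2\cdot\frac{br^2\Lambda'^2}{hL}\le13\,\theta hrs\log r.$$

This proves the information bound.

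**Overlap.** Let $q$ be the probability of overlap at least $\delta$ when the estimate is drawn independently of $\Theta$. Any $t$ specified positions of $\Theta$ are all nonzero with probability at most $(s/r)^t$. A union bound over permutations and over subsets of the estimated positions gives

$$q\le(r!)^h\,2^{hrs}(s/r)^{\delta hrs}.$$

Hence $\log(1/q)\ge hrs(0.9\,\delta\log r-1)\ge\frac12\delta hrs\log r$. By data processing for relative entropy, the true probability is at most $(\mathcal I(\Theta;X,Y)+\log2)/\log(1/q)\le36\theta/\delta$. ∎

### B. Probabilistic tools

We use the following standard facts, often conditionally.

**(F1)** The relation $\prec$ is preserved by finite products, and by sums and maxima of $r^{O(1)}$ terms. Suppose $|F|\le r^{O(1)}$ always, and $\tau\ge r^{-O(1)}$ is deterministic. Then $F\prec\tau$ if and only if, for each $\epsilon>0$, we have $\|F\|_{L^q}\le s^\epsilon\tau$ with $q=s^c$ and $c>0$ small enough. One direction follows by splitting on the exceptional event, and the other is Markov's inequality. Exceptional events can therefore be discarded inside expectations, including conditional ones. All variables to which we apply this are polynomially bounded.

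**(F2)** A polynomial $F$ of degree at most two in independent signs satisfies $\|F\|_{L^q}\le(q-1)\|F\|_{L^2}$ for $q\geq2$ [15]. Hence $F\prec\|F\|_{L^2}$.

**(F3)** Let $B_k$ be independent centered $d_1\times d_2$ matrices with $\|B_k\|\le\beta$. Suppose $\|\sum\mathbb EB_kB_k^T\|$ and $\|\sum\mathbb EB_k^TB_k\|$ are at most $v^2$. Bernstein's inequality [16] states that

$$\mathbb P\Big[\big\|\textstyle\sum B_k\big\|\ge t\Big]\le(d_1+d_2)\exp\Big(\dfrac{-t^2}{2v^2+2\beta t/3}\Big).$$

Thus $\|\sum B_k\|\prec v+\beta$. By truncation and F1, it suffices that $\|B_k\|\prec\beta$. The scalar inequality also holds for sampling without replacement [17].

Call a random subset of $[r]$ a *sample* if it is uniform of size $s$, or if it contains the elements independently, each with probability at most $2s/r$.

**Lemma 10.** *Let $J$ be symmetric, with entries in $[0,\beta]$ and row sums at most $\beta r/s^2$. Let $S$ be a sample, and let $S'$ be a sample conditionally on $S$. Then $\sum_{S\times S}J\prec s\beta$ and $\sum_{S\times S'}J\prec\beta$.*

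*Proof.* By F3, $|S|\prec s$ and $f_l=\sum_{k\in S}J_{kl}\prec\beta$ for all $l$. This gives the first claim. Conditionally on $S$, F3 gives $\sum_{l\in S'}f_l\prec\beta+\frac sr\sum_lf_l$, and $\sum_lf_l\le|S|\beta r/s^2$. ∎

**Lemma 11.** *Let $p\le d\le r$. Let $w_1,\dots,w_r\in\mathbb R^d$ be independent, symmetric and polynomially bounded, with $\mathbb Ew_kw_k^T=I/d$ and $\|w_k\|\prec1$. Let $v_k\in\mathbb R^p$ be fixed, with $\sum v_kv_k^T\preceq I$ and $\|v_k\|^2\le2\nu$. For $Z=\sum w_kv_k^T$ and any fixed unit vector $x$,*

$$\big\|Z^TZ-\textstyle\sum v_kv_k^T\big\|\prec\sqrt{p/d},\qquad\|Z^Tx\|\prec\sqrt{p/d}.$$

*Proof.* Note that $\nu\le p/d$ and $\sum\|v_k\|^2\le p$. The second claim is F3. Also by F3, $\|\sum(\|w_k\|^2-1)v_kv_k^T\|\prec\sqrt\nu$.

It remains to bound $\sum_{k\ne l}(w_k^Tw_l)v_kv_l^T$. This is four times the average of $Z_S^TZ_{S^c}$ over all $S\subseteq[r]$, where $Z_S=\sum_{k\in S}w_kv_k^T$. For fixed $S$, F3 gives $\|Z_S\|\prec1$. Condition on $Z_S$ and apply F3 to $\sum_{l\notin S}(Z_S^Tw_l)v_l^T$. The summands have norm $O_\prec(\sqrt\nu)$, and both variance terms are at most $\|Z_S\|^2p/d$. So $\|Z_S^TZ_{S^c}\|\prec\sqrt{p/d}$. Averaging over $S$ preserves this bound, by F1 and Minkowski's inequality. ∎

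**Lemma 12.** *Let $F$ be a function of independent variables $\omega,w_1,\dots,w_r$, and let $F_k$ not depend on $w_k$. Suppose these functions are polynomially bounded and $\tau\ge r^{-O(1)}$. If*

$$\max_k|F-F_k|\prec\tau,\qquad\sum_k\mathbb E_k(F-F_k)^2\prec\tau^2,$$

*then $F-\mathbb E[F\mid\omega]\prec\tau$.*

*Proof.* Let $\mathcal F_k$ be generated by $\omega,w_1,\dots,w_k$. The Doob martingale of $F$ has increments $d_k=\mathbb E[F-F_k\mid\mathcal F_k]-\mathbb E[F-F_k\mid\mathcal F_{k-1}]$. With $u_k=\mathbb E_k(F-F_k)^2$, we have $\mathbb E[d_k^2\mid\mathcal F_{k-1}]\le\mathbb E[u_k\mid\mathcal F_{k-1}]$. For $q\geq2$, the Burkholder–Rosenthal inequality [18] gives

$$\Big\|\sum d_k\Big\|_{L^q}\lesssim q\Big\|\sum\mathbb E[d_k^2\mid\mathcal F_{k-1}]\Big\|_{L^{q/2}}^{1/2}+q\Big(\sum\|d_k\|_{L^q}^q\Big)^{1/q}.$$

The dual Doob inequality [19] states that $\|\sum\mathbb E[u_k\mid\mathcal F_{k-1}]\|_{L^{q/2}}\le q\|\sum u_k\|_{L^{q/2}}$ for $u_k\ge0$. Also $\|d_k\|_{L^q}\le2\|F-F_k\|_{L^q}$. Take $q=s^c\ge\log r$ with $c$ small, and apply F1. ∎

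### C. Proof of Lemma 6

Let $v_k^T$ be the rows of $V$ and $a_k$ the columns of $A$. Then $\Delta=\sum_{k\ne l}(a_k^Ta_l)v_kv_l^T$ is centered, and

$$\mathbb E\Delta^2=\frac1r\sum_{k\ne l}\big(\|v_l\|^2v_kv_k^T+v_kv_k^Tv_lv_l^T\big)\preceq\frac{p+1}rI.$$

Lemma 11 with $d=r$ gives $\|\Delta\|\prec\sqrt\nu$.

Let $S_i$ be the support of row $i$ of $A$. It is a sample, and so is $S_j$ given $S_i$, for $j\ne i$. Lemma 10 with $J=I$ gives $|S_i\cap S_j|\prec1$, hence $(AA^T)_{ij}\prec1/s$.

Now let $J_{kl}=(C_{kl}-I_{kl})^2\le s^{-1/2}$. Since $C^2=C/\nu$, the row sums of $J$ are at most $2/\nu\le2r/s^5$. By F2 and Lemma 10,

$$\big(A(C-I)A^T\big)_{ij}\prec\frac1s\Big(\sum_{S_i\times S_j}J\Big)^{1/2}\prec s^{-5/4}.$$

On the diagonal, the same tools give

$$(ACA^T)_{ii}=\frac1s\sum_{k\in S_i}C_{kk}+O_\prec(s^{-1/2})=1+O_\prec(s^{-1/2}),$$

where the last step uses F3 and $\operatorname{tr}C=r$. Finally, inserting $(I+\Delta)^{-1}$ between $V$ and $V^T$ changes each entry of $ACA^T$ by $O_\prec(\sqrt\nu)=O_\prec(s^{-2})$. This proves the entrywise estimate and the flatness of $V'$. ∎

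### D. Proof of Lemma 7

The $w_k$ are i.i.d. and symmetric, with $\mathbb Ew_kw_k^T=I/m$, $\|w_k\|^2\le r$ and $w_k^Tw_l=a_k^TKa_l$. Let $S_k$ be the support of $a_k$. Since $K^2=K/\mu$, the matrix $(K_{kl}^2)$ has entries at most $4$ and row sums at most $2/\mu$. By F2 and Lemma 10,

$$w_i^Tw_j\prec s^{-1},\qquad\|w_i\|^2=\frac1s\sum_{l\in S_i}K_{ll}+O_\prec(s^{-1/2}).$$

By F3 and $\operatorname{tr}K=r$, the last expression is $1+O_\prec(s^{-1/2})$.

**Fourth moments.** Let $\xi=Ka_i$ and $\zeta=Ka_j$, allowing $i=j$. The entries of $a_k$ have fourth moment $1/(rs)$, and the product of two distinct squared entries has mean at most $1/r^2$. Hence

$$\mathbb E_k\big[(a_k^T\xi)^2(a_k^T\zeta)^2\big]\le\frac1{rs}\sum_l\xi_l^2\zeta_l^2+\frac3{r^2}\|\xi\|^2\|\zeta\|^2.$$

As $\|\xi\|^2=\|w_i\|^2/\mu$, the last term is $O_\prec(m^{-2})=O_\prec(1/(rs^4))$. By F2, $\xi_l^2\prec s^{-1}\sum_{u\in S_i}K_{lu}^2$. Therefore

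$$\sum_l\xi_l^2\zeta_l^2\prec s^{-2}\sum_{S_i\times S_j}J,\qquad J_{uu'}=\sum_lK_{lu}^2K_{lu'}^2.$$

The entries of $J$ are at most $16$ because $W$ is spread. Its row sums are at most $4/\mu^2\le4r/s^4$. Lemma 10 now gives the third bound in (5). For $i=j$, it gives $\mathbb E_k(w_k^Tw_i)^4\prec1/(rs^2)$.

**The matrix $\Delta$.** We have $\Delta=\mu\sum_k(w_kw_k^T-I/m)$. It is centered, and $\mathbb E\Delta^2\preceq\mu^2r\,\mathbb E[\|w_1\|^2w_1w_1^T]\preceq3\mu I$. By F3, $\|\Delta\|\prec\sqrt\mu$.

**The new frame.** Column $i$ of $\mu^{-1}W'W'^T$ has entries $w_k^Tw_i+w_k^Tz$, where $z=((I+\Delta)^{-1}-I)w_i$ and $\|z\|\prec\sqrt\mu$. Given $w_i$, the terms $(w_k^Tw_i)^4$ with $k\ne i$ are independent. Each is $O_\prec(s^{-4})$, and their total mean is $O_\prec(s^{-2})$. By F3, their sum is $O_\prec(s^{-2})$. Moreover,

$$\sum_k(w_k^Tz)^4\le\max_k(w_k^Tz)^2\cdot\mu^{-1}\|I+\Delta\|\,\|z\|^2\prec\mu.$$

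So the column has $\ell_4$ norm at most $1+O_\prec(s^{-1/4})$, which is at most $2$ w.o.p. ∎

### E. Proof of Theorem 8

We use the resolvent method for isotropic local laws. The interpolation in Step 2 is borrowed from [13].

**Step 1: Linearization.** Let $v_k^T$ be the rows of $V$, so that $Z=\sum w_kv_k^T$ and $v_k^Tv_l=\nu C_{kl}$. Regard $\mathbb R^m$ and $\mathbb R^p$ as orthogonal summands of $\mathbb R^{m+p}$. Put $D_k=w_kv_k^T+v_kw_k^T$ and $\eta=r^{-2}$. For $U\subseteq[r]$ with $|U|\le5$, let

$$\mathcal G^U=\Big(\operatorname{diag}(I_m,-\eta I_p)+\sum_{k\notin U}D_k\Big)^{-1}=\begin{pmatrix}I-Z_UH_UZ_U^T&Z_UH_U\\H_UZ_U^T&-H_U\end{pmatrix},$$

where now $Z_U=\sum_{k\notin U}w_kv_k^T$ and $H_U=(Z_U^TZ_U+\eta I)^{-1}$. These matrices are always polynomially bounded. By Lemma 11 with $d=m$,

$$\|Z_U^TZ_U-I\|+\|H_U-I\|\prec\sqrt\rho\le s^{-3/2}. \tag{7}$$

This proves the first claim of the theorem, and shows that $\|\mathcal G^U\|\lesssim1$ w.o.p.

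Fix $U$ with $|U|\le4$. For $k\notin U$, abbreviate $\mathcal G=\mathcal G^U$ and $\mathcal G_k=\mathcal G^{U\cup\{k\}}$. Then

$$\mathcal G=\mathcal G_k-\mathcal G_kD_k\mathcal G_k+\mathcal G_kD_k\mathcal GD_k\mathcal G_k. \tag{8}$$

Call a polynomially bounded vector $\xi\in\mathbb R^{m+p}$ *admissible* if it depends only on $(w_k)_{k\in U}$ and $\|\xi\|\prec1$. Define

$$\alpha_k(\xi)=w_k^T\mathcal G_k\xi,\qquad\beta_k(\xi)=v_k^T\mathcal G_k\xi.$$

Then $D_k\mathcal G_k\xi=\beta_kw_k+\alpha_kv_k$, and $\beta_k$ does not depend on $w_k$. We have

$$\alpha_k\prec1,\qquad\beta_k\prec\sqrt\nu,\qquad\mathbb E_k\alpha_k^2\prec\frac1m,\qquad\sum_k\beta_k^2\prec\begin{cases}1&\text{in general,}\\\rho&\text{if }\xi\in\mathbb R^m.\end{cases} \tag{9}$$

Only the last bound needs an argument. The identity $\mathcal G_k=\mathcal G+\mathcal G_kD_k\mathcal G$ gives $|\beta_k|\lesssim|v_k^T\mathcal G\xi|+\nu|w_k^T\mathcal G\xi|$ w.o.p. By F3, $\|\sum w_kw_k^T\|\prec r/m$, so the squares of the second terms sum to $O_\prec(\nu^2r/m)=O_\prec(\nu\rho)$. The squares of the first terms sum to at most the squared norm of the $\mathbb R^p$ component of $\mathcal G\xi$. If $\xi\in\mathbb R^m$, that component is $H_UZ_U^T\xi$, whose norm is $O_\prec(\sqrt\rho)$ by Lemma 11.

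**Step 2: The mean.** The off-diagonal blocks of $\mathbb E\mathcal G$ vanish, because $Z_U$ and $-Z_U$ have the same law. For the upper-left block, we claim that

$$\|\mathbb E\mathcal G_{11}-(1-\rho)I\|\prec\nu\rho. \tag{10}$$

For $t\in[0,1]$, draw each $w_k$ independently, from its true law with probability $t$ and uniformly from the unit sphere otherwise. Both laws are symmetric with covariance $I/m$. Step 1 therefore applies to these ensembles, also when some $w_k$ is assigned a specified one of the two laws.

At $t=0$, rotation invariance makes $\mathbb E\mathcal G_{11}$ a multiple of $I$. Taking the trace shows that the multiple is $1-\rho+O(\eta)$, and $\eta\le\nu\rho$.

Fix unit vectors $x,y\in\mathbb R^m$. The derivative in $t$ of $\mathbb E[x^T\mathcal Gy]$ is the sum over $k$ of the change in this expectation when $w_k$ alone is switched from one law to the other. Substituting (8) into itself gives

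$$\mathcal G=\sum_{a=0}^3(-\mathcal G_kD_k)^a\mathcal G_k+(\mathcal G_kD_k)^2\mathcal G(D_k\mathcal G_k)^2.$$

The first four terms have the same mean under both laws. Since $\|D_k\|\lesssim\sqrt\nu$ w.o.p., the last term contributes at most a constant times

$$\nu\big(\beta_k(x)^2+\beta_k(y)^2\big)+\nu^2\big(\alpha_k(x)^2+\alpha_k(y)^2\big).$$

The law of $\beta_k$ is unaffected by that of $w_k$. By (9), applied to the ensemble at time $t$, the derivative is $O_\prec(\nu\rho+\nu^2r/m)=O_\prec(\nu\rho)$. Integrating over $t$ proves (10).

**Step 3: Fluctuations.** Let $\xi,\zeta$ be admissible, and mark the quantities belonging to $\zeta$ with a prime. By (8), w.o.p. $|\xi^T(\mathcal G-\mathcal G_k)\zeta|$ is at most a constant times the expression maximized in (11) below. Lemma 12 thus gives $\xi^T(\mathcal G-\mathbb E\mathcal G)\zeta\prec\tau$, provided that

$$\max_k\big(|\alpha_k\beta_k'|+|\beta_k\alpha_k'|+|\beta_k\beta_k'|+\nu|\alpha_k\alpha_k'|\big)\prec\tau, \tag{11}$$

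$$\sum_k\Big(\frac{\beta_k^2+\beta_k'^2}m+\beta_k^2\beta_k'^2+\nu^2\,\mathbb E_k[\alpha_k^2\alpha_k'^2]\Big)\prec\tau^2. \tag{12}$$

We apply this criterion three times, using (4) and (9) throughout.

*First pass.* For any admissible vectors, the left side of (11) is $O_\prec(\sqrt\nu)$. That of (12) is $O_\prec(1/m+\nu+\nu\rho)=O_\prec(\nu)$. Hence

$$\xi^T(\mathcal G^U-\mathbb E\mathcal G^U)\zeta\prec\sqrt\nu\qquad(|U|\le4). \tag{13}$$

Now let $\{i,j\}\subseteq U$, $|U|\le3$, and $x\in\{w_i,w_j\}$. Apply (13) and Step 2 to $U\cup\{k\}$, pairing $x$ with $w_k$ and with $v_k/\sqrt\nu$. Together with (5), this gives

$$\alpha_k(x)=(1-\rho)w_k^Tx+O_\prec(\sqrt\nu)\prec s^{-1},\qquad\beta_k(x)\prec\nu. \tag{14}$$

*Second pass.* For the same $U$, take $\xi=x$ and $\zeta=v_l/\sqrt\nu$, with $l\in U$. By (7) and flatness,

$$\beta_k'=-\sqrt\nu\,\big(C_{kl}+O_\prec(s^{-3/2})\big)\prec\sqrt\nu\,s^{-1/4}.$$

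The left side of (11) is now $O_\prec(\sqrt\nu s^{-5/4}+\nu)$. That of (12) is $O_\prec(1/m+\nu^2+\nu\rho)=O_\prec(\nu s^{-3})$. We may take $\tau=\sqrt\nu s^{-5/4}$. Since the mean is zero,

$$v_l^T\mathcal G^Ux\prec\nu s^{-5/4}. \tag{15}$$

*Third pass.* Take $U=\{i,j\}$, $\xi=w_i$ and $\zeta=w_j$. Applying (15) to $\{i,j,k\}$ gives $\beta_k,\beta_k'\prec\nu s^{-5/4}$. So the left side of (11) is $O_\prec(\nu s^{-2})$. By (14),

$$|\alpha_k\alpha_k'|\le|w_k^Tw_i|\,|w_k^Tw_j|+O_\prec(\sqrt\nu)\big(|w_k^Tw_i|+|\alpha_k'|\big).$$

By (5), it follows that $\sum_k\mathbb E_k[\alpha_k^2\alpha_k'^2]\prec s^{-3}+\nu r/m\le2s^{-3}$. The left side of (12) is thus $O_\prec(\rho/m+\rho\nu^2+\nu^2s^{-3})=O_\prec(\nu^2s^{-3})$. Writing $\mathcal G'=\mathcal G^{\{i,j\}}$ and using (10), we obtain

$$w_i^T\mathcal G'w_j=(1-\rho)w_i^Tw_j+O_\prec(\nu s^{-3/2}). \tag{16}$$

**Step 4: Restoring $i$ and $j$.** Let $D=D_i+D_j$ and $g_{kl}=w_k^T\mathcal G'w_l$ for $k,l\in\{i,j\}$. By (5), (10) and (13),

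$$g_{ii},\,g_{jj}=1+O_\prec(s^{-1/2}),\qquad g_{ij}=w_i^Tw_j+O_\prec(s^{-2})\prec s^{-1}.$$

As in (8),

$$w_i^T\mathcal G^\emptyset w_j=g_{ij}-w_i^T\mathcal G'D\mathcal G'w_j+(D\mathcal G'w_i)^T\mathcal G^\emptyset(D\mathcal G'w_j).$$

By (15), the middle term is $O_\prec(\nu s^{-5/4})$. For the same reason, up to errors of norm $O_\prec(\nu s^{-5/4})$,

$$D\mathcal G'w_i=g_{ii}v_i+g_{ij}v_j,\qquad D\mathcal G'w_j=g_{ij}v_i+g_{jj}v_j.$$

By (7), the last term therefore equals

$$-\nu\big[(g_{ii}g_{jj}+g_{ij}^2)C_{ij}+g_{ij}(g_{ii}C_{ii}+g_{jj}C_{jj})\big]+O_\prec(\nu s^{-5/4}).$$

By flatness, the bracket is $C_{ij}(1+O_\prec(s^{-1/2}))+2w_i^Tw_j+O_\prec(s^{-5/4})$. Finally, $w_i^T\mathcal G^\emptyset w_j=w_i^T(I-R)w_j+O_\prec(\eta)$. Substituting (16) for the first term and rearranging proves the theorem. ∎

### F. Proof of Lemma 9

Let $t=\lfloor s/10\rfloor$. We first show that the column supports have the following property w.o.p.

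(∗) For every set $J$ of one or two rows, at most $t$ rows outside $J$ lie in two or more of the supports that meet $J$.

Condition on the intersections of the supports with $J$. W.o.p., at most $4s$ supports meet $J$. Reveal their remaining elements one at a time. Each of these at most $4s^2$ draws repeats an earlier one with probability at most $8s^2/r$. More than $t$ repeats thus occur with probability at most $(32s^4/r)^t\le2^{-t}$. A union bound over $J$ gives (∗). The property is invariant under signed permutations, so we may take $\Pi=I$.

Call a pair of rows *clean* if it lies in exactly one support, and *dirty* if it lies in more than one. By (∗), each row belongs to at most $t$ dirty pairs. In particular, the supports are distinct.

Let $\{i,j\}$ be a clean pair in a support $S$, and let $\mathcal N$ be its set of common neighbors. Then $|\mathcal N\cap S|\ge s-2-2t$. By (∗) with $J=\{i,j\}$, we have $|\mathcal N\setminus S|\le t$. A row $k\in S$ thus has at least $s-3-3t>s/2$ neighbors in $\mathcal N$. A row $k\notin S$ has at most $2t<s/2$, by (∗) with $J=\{i,k\}$. So every clean pair proposes its own support, and every support is kept.

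Any other set of size $s$ is proposed only by dirty pairs. It contains at most $st/2$ of these, so it is discarded. Finally, $B_{ik}B_{kj}$ equals the product of the signs at $i$ and $j$ for all but $2t$ values of $k\in S\setminus\{i,j\}$. The majority is therefore correct. ∎

### G. Proof of Theorem 2

**Estimating the covariance.** Let $M=A^{(L)}\cdots A^{(1)}$, $\Sigma=XX^T/n$ and $\Psi=(M\Sigma M^T)^{1/2}$. Then

$$YY^T/n-\sigma^2I-\Psi^2=\frac\sigma n\big(MX\Xi^T+\Xi X^TM^T\big)+\sigma^2\big(\Xi\Xi^T/n-I\big).$$

Since $\mathbb EM^TM=I$, the expected Frobenius norm of this error is at most $2r^{3/2}(\sigma+\sigma^2)/\sqrt n$. Taking the positive part at most doubles the spectral error. Also, $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ for $P,Q\succeq0$. By Markov's inequality and the hypothesis on $n$, with probability at least $1-1/r$,

$$\|\hat\Psi-\Psi\|\le r^{-5}e^{-10s^2\Lambda}. \tag{17}$$

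Similarly, $\mathbb E\|\Sigma-\kappa I\|_F\le r^2/\sqrt n$. So $\|\Sigma/\kappa-I\|\le r^{-9}$ with probability at least $1-1/r$. We condition on this last event, which depends on $X$ alone, when analyzing the frames.

**The initial frames.** By polar decomposition, $\Psi=M\Sigma^{1/2}O$ with $O$ orthogonal. The matrix $OG$ is standard Gaussian and independent of $X$ and of the layers. Thus $\Psi G=MG_0$, where $G_0=\Sigma^{1/2}OG$ is independent of the layers. W.o.p., $\|G\|\le2\sqrt r$ and $\sigma_{\min}(G_0)\ge1/3$.

By concentration on the sphere, a uniformly random projector of rank $d\ge s$, multiplied by $r/d$, equals $I+O_\prec(d^{-1/2})$ entrywise. The projector onto the range of $G_0$ is within $O(r^{-9})$ of such a projector, with $d=p\ge s^5$. So $V_0=G_0(G_0^TG_0)^{-1/2}$ is flat w.o.p. Let $W_{L+2}$ be the initial frame of the algorithm. It is spread w.o.p., because $r/m^2\le s^{-4}$.

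**Propagation.** Put $A^{(L+1)}=\hat A^{(L+1)}$. Define frames and positive definite matrices by

$$A^{(\ell)}V_{\ell-1}=V_\ell N_\ell,\qquad A^{(\ell)T}W_{\ell+1}=W_\ell\tilde N_\ell.$$

The first recursion runs for $L$ steps and the second for $h$ steps. Each step uses a fresh layer. Since $L\le r^{\log r}$, a union bound over all steps preserves overwhelming probability. By Lemmas 6 and 7, w.o.p. all $V_\ell$ are flat, all $W_\ell$ are spread, and all the associated matrices $\Delta$ have norm at most $1/2$.

**Conditioning of the products.** Let $\Phi_\ell=(N_\ell\cdots N_1)^{-1}$, and set it to zero from the first step at which a forward condition fails. Before that step,

$$\|\Phi_\ell\|_F^2=\operatorname{tr}\big(\Phi_{\ell-1}(I+\Delta)^{-1}\Phi_{\ell-1}^T\big).$$

We have $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, and the right side is positive for all real $x$. By Lemma 6, $(1+4\nu)^{-\ell}\|\Phi_\ell\|_F^2$ is a nonnegative supermartingale, with initial value $p\le r$. Lemma 7 gives the same conclusion in the backward direction, with factor $1+6\mu$ and initial value $m\le r$.

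By the maximal inequality, outside a further event of probability $2/r$, for all $L-h<\ell\le L$,

$$\|(N_\ell\cdots N_1)^{-1}\|\le re^{2\nu L},\qquad\|\tilde N_{\ell+2}^{-1}\cdots\tilde N_{L+1}^{-1}\|\le re^{3\mu h}. \tag{18}$$

**One iteration.** Consider first an idealized run, in which each decoded layer is replaced by the true one. At iteration $\ell$, the frame is $W_{\ell+2}$ and

$$T=\tilde N_{\ell+2}^{-1}\cdots\tilde N_{L+1}^{-1}\,W_{L+2}^TA^{(L+1)}\hat\Psi G.$$

Let $T^*$ be the same matrix with $\Psi$ in place of $\hat\Psi$. The two recursions give

$$T^*=\sqrt\mu\,Z\,N_\ell\cdots N_1(G_0^TG_0)^{1/2},\qquad Z=\mu^{-1/2}W_{\ell+2}^TA^{(\ell+1)}V_\ell.$$

The matrices $W_{\ell+2}$, $A^{(\ell+1)}$ and $V_\ell$ are independent, and $T^*$ has the same range as $Z$. Let $R^*$ and $\Gamma^*$ be computed from $T^*$. By Theorem 8 and Lemma 6, for all $i\ne j$,

$$s\Gamma^*_{ij}=s\big(A^{(\ell)}A^{(\ell)T}\big)_{ij}+O_\prec(s^{-1/4}). \tag{19}$$

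By (18), $\sigma_{\min}(Z)\ge1/2$ and $\sqrt\mu\ge r^{-1/6}$, we have $\sigma_{\min}(T^*)\ge r^{-3/2}e^{-2\nu L}$. Since $\|A^{(L+1)}\|\le\sqrt r$, we also have $\|T-T^*\|\le2r^2e^{3\mu h}\|\hat\Psi-\Psi\|$. By (3) and (17), $T$ has full column rank and

$$\|R-R^*\|\le\frac{\|T-T^*\|}{\sigma_{\min}(T^*)}\le2r^{-3/2}.$$

As $s/\nu\le r$ and $\|w_i\|^2\le2$, it follows that $s|\Gamma_{ij}-\Gamma^*_{ij}|\le4r^{-1/2}$. Together with (19), this shows that rounding returns the off-diagonal entries of the integer matrix $sA^{(\ell)}A^{(\ell)T}$ exactly.

**Induction over the layers.** We now compare the actual run with the idealized one. We claim that, at iteration $\ell$, the two runs have the same $T$, the actual frame is $\Pi_{\ell+2}^TW_{\ell+2}$, and $\hat A^{(\ell+1)}=\Pi_{\ell+2}^TA^{(\ell+1)}\Pi_{\ell+1}$.

*Base case:* The claim holds for $\ell=L$, with $\Pi_{L+2}=\Pi_{L+1}=I$.

*Induction:* If it holds at $\ell$, the actual run computes $\Omega\Pi_{\ell+1}$ and $\Pi_{\ell+1}^T\Gamma\Pi_{\ell+1}$ in place of $\Omega$ and $\Gamma$. By Lemma 9, it decodes $\Pi_{\ell+1}^TA^{(\ell)}\Pi_\ell$ for some signed permutation $\Pi_\ell$. The matrix $N$ is the same in both runs. So the updated $T$ is the same, and the updated frame is $\Pi_{\ell+1}^TW_{\ell+1}$.

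This proves (2). The failure probabilities listed explicitly total $4/r$. The events of overwhelming probability contribute at most $1/r$ more when $c_0$ is large enough. ∎
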